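# A SHORT PROOF OF ROOT-$n$ CONSISTENCY FOR POLYNOMIAL-BASED PROJECTION INDICES

Claude

*Autonomous unpublished manuscript*

Hall [4] showed that the empirical Legendre and Hermite indices of projection pursuit have a local maximum within $O_p(n^{-1/2})$ of the most interesting direction. He assumed that the population maximum is nondegenerate, that the density is smooth with compact support (Legendre) or sufficient algebraic decay (Hermite), and that the number of terms grows within a prescribed band. We give one elementary proof of both theorems and of their limit law. It rests on a second-moment bound for derivatives of the empirical index, needs no asymptotic expansions of the polynomials, and yields a slightly wider band.

*AMS subject classifications.* Primary 62H99; secondary 62G20.
*Key words and phrases.* Bernstein inequality, Hermite functions, Legendre polynomials, projection pursuit, Sobolev inequality.

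## 1. Introduction

Exploratory projection pursuit looks for directions in which a multivariate distribution is far from normal. Friedman [3] measured this distance by a truncated Legendre series, and Hall [4] by a truncated Hermite series. For each index, Hall found a range for the number of terms within which a local maximum estimates the best direction $\sqrt n$-consistently.

Hall proved the Hermite theorem in detail and sketched the Legendre one, and we know of no other proof of either. His method is to expand increments of the empirical index into several random series. He controls these by oscillatory expansions of the polynomials, Rosenthal's martingale inequality, a net on the sphere, and pointwise convergence theorems for orthogonal series.

None of those tools is needed if one works with derivatives instead of increments. We bound the mean square of each derivative of the estimation error at a fixed direction. A one-line Sobolev inequality then shows that the empirical index is concave near the best direction, and Taylor's formula finishes the proof. The basis enters only through two $L^2$ inequalities, so the same argument serves both indices.

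Several ingredients are borrowed. Cook, Buja and Cabrera [2] wrote both indices as weighted $L^2$ distances. The separation of linear, diagonal and off-diagonal terms goes back to Hoeffding [5]; it is used in [4], as is integration by parts for the bias. Our variance calculation is of the kind used by Laurent [6] for projection estimators of an integrated squared density. Bounding a random field by Sobolev's inequality is a familiar device; see, for example, Yoshida [9].

Section 2 defines the indices and states the two inequalities. Sections 3 and 4 state the Legendre and Hermite theorems and verify the inequalities in each case. The common proof occupies the rest of Section 4.

Throughout, $Y,Y_1,\dots,Y_n$ are independent $p$-vectors with density $g$, where $p\ge2$. The unit sphere is $\Omega$, the density of $\theta\cdot Y$ is $g_\theta$, and $D_\theta$ denotes differentiation in direction $\theta\in\Omega$. The standard normal density and distribution function are $\phi$ and $\Phi$. We use $|\cdot|$ for Euclidean length and for the order of a multi-index. Constants $C$ never depend on $\theta$, on $n$ or on the truncation point $m$.

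## 2. Indices of "interestingness"

Let $p_i$ be the Legendre polynomials, orthonormal on $(-1,1)$, and let $h_i(u)=(2^ii!\,\pi^{1/2})^{-1/2}H_i(u)e^{-u^2/2}$ be the Hermite functions. Put

$$
\begin{aligned}
&q_i=p_i(2\Phi-1), &&w=2\phi, &&\lambda_i=i+1 &&\text{(Legendre case)},\\
&q_i=h_i, &&w=1, &&\lambda_i=(i+1)^{1/2} &&\text{(Hermite case)},
\end{aligned}
$$

and write $\lambda=\lambda_m$. In each case $q_0,q_1,\dots$ is a complete orthonormal system in $L^2(w\,du)$, and each $q_i$ is bounded with bounded derivatives of all orders. Also $\phi/w=b_0q_0$, with $b_0=2^{-1/2}$ and $b_0=2^{-1/2}\pi^{-1/4}$, respectively. Set $b_i=0$ for $i\ge1$, and define

$$
a_i(\theta)=Eq_i(\theta\cdot Y),\qquad c_i=a_i-b_i,\qquad \hat a_i(\theta)=n^{-1}\sum_{j=1}^nq_i(\theta\cdot Y_j),
$$

$$
L=\int\frac{(g_\theta-\phi)^2}{w}=\sum_{i=0}^\infty c_i^2,\qquad L_m=\sum_{i=0}^mc_i^2,\qquad \hat L_m=\sum_{i=0}^m(\hat a_i-b_i)^2 .
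$$

In the notation of [4], the Legendre indices are $I=L$ and $\hat I_m=\hat L_m$, and the Hermite indices are $J=L-b_0^2$ and $\hat J_m=\hat L_m-b_0^2$. So it suffices to study $L$ and $\hat L_m$.

Let $\theta_1$ maximize $L$ on $\Omega$. Identify $\theta_1^\perp$ with $\mathbb R^{p-1}$ and put

$$
\theta(s)=(1-|s|^2)^{1/2}\theta_1+s\quad(s\in\theta_1^\perp,\ |s|\le\tfrac12),\qquad H=-\nabla_s^2L\{\theta(s)\}\big|_{s=0}.
$$

Hall's hypothesis that the second derivatives at $\theta_1$ are negative in every direction says that $H$ is positive definite.

To describe the limit law, let $y^\perp$ be the projection of $y$ on $\theta_1^\perp$, and put $\rho=(g_{\theta_1}-\phi)/w$ and $G(u)=E(Y^\perp\mid\theta_1\cdot Y=u)\,g_{\theta_1}(u)$. Define

$$
W(y)=2\{y^\perp\rho'(\theta_1\cdot y)-(G'/w)(\theta_1\cdot y)\},\qquad \Sigma=\operatorname{cov}W(Y).\tag{2.1}
$$

The proof will show that $H$, $W$ and $\Sigma$ exist under our conditions.

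We next state what is needed from the basis. In the Hermite case let $S=\mathbb R$. In the Legendre case $g$ will vanish outside a ball $|y|\le R$, and we let $S=[-R,R]$. Write $\|f\|$ for the norm of $L^2(S)$. For a sequence $x=(x_i)_{i\ge0}$ and a function $f$, put

$$
\|x\|_k^2=\sum_i\lambda_i^{2k}x_i^2,\qquad Q_x=\sum_ix_iq_i,\qquad Tf=\Big(\int fq_i\Big)_{i\ge0}.
$$

The two inequalities, of Bernstein and Jackson type, are that for each integer $k\ge0$,

$$
\|Q_x^{(k)}\|\le C_k\|x\|_k,\tag{2.2}
$$

$$
\|Tf\|_k\le C_k\sum_{l=0}^k\|(1+|u|)^kf^{(l)}\|.\tag{2.3}
$$

Here $x$ has finitely many nonzero terms, and $f$ vanishes off $S$ and has $k$ weak derivatives on $\mathbb R$.

The only pointwise estimate we need follows from (2.2):

$$
\sum_{i=0}^m q_i^{(k)}(u)^2\le C_k\lambda^{2k+1},\qquad u\in S.\tag{2.4}
$$

To see this, take a unit vector $x\in\mathbb R^{m+1}$ and let $f=Q_x^{(k)}$. Average the inequality $f(u)^2\le f(v)^2+2\|f\|\|f'\|$ over $v$ in a fixed bounded subinterval of $S$. By (2.2), $f(u)^2\le C_k\lambda^{2k+1}$. Now maximize over $x$.

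## 3. Legendre polynomials

Our condition in this case is:

(3.1) $g$ has compact support, and $\sup_{\theta,y}|D_\theta^rg(y)|<\infty$ for some integer $r\ge2$.

**THEOREM 3.1.** *Suppose that* (3.1) *holds and $H$ is positive definite.*

(i) *If $m=O(n^{1/3})$ and $n^{1/(4r-2)}=O(m)$, then $\hat I_m$ has a local maximum $\hat\theta_1$ with $\hat\theta_1-\theta_1=O_p(n^{-1/2})$.*

(ii) *If $m=o(n^{1/3})$ and $n^{1/(4r-2)}=o(m)$, then moreover*

$$
n^{1/2}(\hat\theta_1-\theta_1)\to H^{-1}N\tag{3.2}
$$

*in distribution, where $N$ is normal on $\theta_1^\perp$ with mean zero and covariance $\Sigma$.*

Theorem 3.1 of [4] assumes $m=o(n^{1/3})$ and $n^{1/(4r-4)}=o(m)$, and so is included. Hall writes the limit as $\xi(v^*)\kappa(v^*)v^*$, where $\xi$ is a Gaussian process and $v^*$ maximizes $\xi^2\kappa$ over unit vectors $v\perp\theta_1$. To recover that form, take $\xi(v)=v\cdot N$ and $\kappa(v)=1/(v\cdot Hv)$. If $N\ne0$, the Cauchy–Schwarz inequality shows that $v^*$ is parallel to $H^{-1}N$. Hence $\xi(v^*)\kappa(v^*)v^*=H^{-1}N$, which also holds when $N=0$.

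The only part of the proof specific to Legendre polynomials is the following.

**PROOF OF (2.2) AND (2.3), LEGENDRE CASE.** The orthogonality relation for associated Legendre functions [8, Section 14.17] reads

$$
\int_{-1}^1(1-v^2)^kp_i^{(k)}p_j^{(k)}\,dv=\frac{(i+k)!}{(i-k)!}\,\delta_{ij},\qquad i,j\ge k.
$$

Thus every polynomial $P=\sum x_ip_i$ satisfies

$$
C_k^{-1}\|x\|_k^2\le\int_{-1}^1\{P^2+(1-v^2)^k(P^{(k)})^2\}\,dv\le C_k\|x\|_k^2.\tag{3.3}
$$

The substitution $v=2\Phi(u)-1$ is a smooth diffeomorphism of $S$ onto an interval on which $1-v^2$ is bounded away from zero. So the right-hand inequality, for orders $0,\dots,k$, and the chain rule give (2.2).

Polynomials are dense in the Sobolev space of functions on $(-1,1)$ with $k$ square-integrable derivatives. By Fatou's lemma the left-hand inequality extends to that space. Apply it to $P(v)=f(u)/w(u)$, whose coefficient sequence is $Tf$, to obtain (2.3). □

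## 4. Hermite functions

Here compact support is replaced by algebraic decay:

(4.1) for some integer $r\ge2$, and with $t=5p+2r+4$,

$$
\sup_{\theta,y}|D_\theta^rg(y)|<\infty,\qquad \sup_{\theta\in\Omega}\int(1+|y|)^t\{g(y)+|D_\theta^rg(y)|\}\,dy<\infty .
$$

**THEOREM 4.1.** *Suppose that* (4.1) *holds and $H$ is positive definite.*

(i) *If $m=O(n^{2/3})$ and $n^{1/(2r-1)}=O(m)$, then $\hat J_m$ has a local maximum $\hat\theta_1$ with $\hat\theta_1-\theta_1=O_p(n^{-1/2})$.*

(ii) *If $m=o(n^{2/3})$ and $n^{1/(2r-1)}=o(m)$, then moreover* (3.2) *holds.*

This includes Theorem 4.1 of [4], where $m=o(n^{2/3})$ and $n^{1/(2r-2)}=o(m)$. The two "sufficiently large" exponents of that theorem may both be taken equal to $t$. Its assumptions of uniform continuity, bounded marginal derivatives and standardization are not needed. As in [4], our theorems concern a local maximum, and we make no claim about the global one.

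Part (i) of each theorem corrects a side remark in [4], that $\sqrt n$-consistency fails when $m/n^{1/3}$ (Legendre) or $m/n^{2/3}$ (Hermite) tends to a large finite limit. In the Hermite case the discrepancy arises in the derivation of (4.14) of [4], where the factor 2 in the term $S_2$ is dropped. Restoring it turns the constant $2^{1/2}-2^{-1/2}$ there into zero. Hall's theorems are unaffected. A similar boundary regime, in which linear and quadratic terms have the same order, is known for kernel average derivatives [1].

**PROOF OF (2.2) AND (2.3), HERMITE CASE.** The classical recurrences [8, Section 18.9] are

$$
h_i'=(i/2)^{1/2}h_{i-1}-\{(i+1)/2\}^{1/2}h_{i+1},\qquad uh_i-h_i'=\{2(i+1)\}^{1/2}h_{i+1}.
$$

By the first, $Q_x'=Q_{\tilde x}$ with $\|\tilde x\|_{k-1}\le C_k\|x\|_k$. Iterating, and using $\|Q_x\|=\|x\|_0$, gives (2.2). By the second and integration by parts,

$$
\int h_i\,(u+d/du)^kf=\{2^k(i+k)!/i!\}^{1/2}\int h_{i+k}f .
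$$

Bessel's inequality, applied to $(u+d/du)^kf$ and to $f$, now gives (2.3). □

**PROOF OF THEOREMS 3.1 AND 4.1.** Condition (3.1) implies (4.1). In both theorems the assumptions on $m$ in part (i) are

$$
\lambda^3=O(n),\qquad \lambda^{1-2r}=O(n^{-1/2}),\tag{4.2}
$$

and in part (ii) each $O$ becomes $o$. In particular $\lambda\to\infty$, and we may suppose that $\lambda\le n$.

We first transfer the smoothness of $g$ to its projections. For $\theta\in\Omega$ and a multi-index $\alpha$, put

$$
G_\alpha(u)=\int_{\theta^\perp}(u\theta+z)^\alpha g(u\theta+z)\,dz .
$$

Then $G_\alpha$ vanishes off $S$, and $E\{Y^\alpha\psi(\theta\cdot Y)\}=\int\psi G_\alpha$.

**LEMMA 4.1.** *For $\theta\in\Omega$, $|\alpha|\le2p+2$ and $0\le l\le r$, we have $\|(1+|u|)^rG_\alpha^{(l)}\|\le C$. Consequently $\int|G_\alpha^{(l)}|\le C$ and $|G_\alpha|\le C$.*

**PROOF.** Since $D_\theta^rg$ is bounded, integration by parts along lines shows that it is also a weak derivative. By polarization, each weak partial derivative of order $r$ is a finite linear combination of the $D^r_\theta g$. It is therefore bounded, and integrable against $(1+|y|)^t$. On any unit cube $B$,

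$$
\sum_{|\beta|\le r}\int_B(\partial_y^\beta g)^2\le C\Big\{\Big(\int_Bg\Big)^2+\sum_{|\beta|=r}\int_B(\partial_y^\beta g)^2\Big\}\le C\int_B\Big(g+\sum_{|\beta|=r}|\partial_y^\beta g|\Big).
$$

The first step is the Poincaré inequality of order $r$ [7, Section 1.1], and the second uses $\int_Bg\le1$ and boundedness. Summing over lattice cubes, with weights, gives $\int(1+|y|)^t(\partial_y^\beta g)^2<\infty$ for $|\beta|\le r$.

Now $G_\alpha^{(l)}(u)$ is the integral of $D_\theta^l(y^\alpha g)$ over $u\theta+\theta^\perp$. Since $(1+|z|)^{-p}$ is integrable on $\theta^\perp$, Cauchy–Schwarz gives

$$
\|(1+|u|)^rG_\alpha^{(l)}\|^2\le C\sum_{|\beta|\le r}\int(1+|y|)^{2r+p+2|\alpha|}(\partial_y^\beta g)^2\le C .
$$

The last two assertions follow from Cauchy–Schwarz and $|G_\alpha|\le\int|G_\alpha'|$. □

The formulae for $a_i$, $L_m$ and $\hat L_m$ make sense for all $\theta\in\mathbb R^p$, and our moment condition permits $p+1$ differentiations under the expectation. From now on $\partial^\alpha$ denotes a partial derivative in $\theta\in\mathbb R^p$, *evaluated at a point of $\Omega$*. If $\psi$ and its derivatives are bounded and $1\le k=|\alpha|\le p+1$, then

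$$
\partial^\alpha E\psi(\theta\cdot Y)=\int\psi^{(k)}G_\alpha=-\int\psi^{(k-1)}G_\alpha'.\tag{4.3}
$$

Consider the truncation error. For $k=|\alpha|\le2$, integration by parts gives $\partial^\alpha a=(-1)^kTG_\alpha^{(k)}$. Hence, by (2.3) and Lemma 4.1,

$$
\|\partial^\alpha c\|_{r-|\alpha|}\le C,\qquad|\alpha|\le2.\tag{4.4}
$$

Leibniz's rule and Cauchy–Schwarz then yield, for $|\alpha|\le2$,

$$
\sum_{i>m}|\partial^\alpha(c_i^2)|\le C\lambda^{|\alpha|-2r}\sum_{\beta+\gamma=\alpha}\|\partial^\beta c\|_{r-|\beta|}\|\partial^\gamma c\|_{r-|\gamma|}\le C\lambda^{|\alpha|-2r}.\tag{4.5}
$$

Next consider the random error. Let $\mathbf a$, $\mathbf c$ and $Z_j$ be the vectors with components $a_i$, $c_i$ and $q_i(\theta\cdot Y_j)-a_i$, for $0\le i\le m$. With $\bar Z=n^{-1}\sum_jZ_j$,

$$
\hat L_m-L_m=2U+V,\qquad U=\mathbf c\cdot\bar Z,\qquad V=|\bar Z|^2 .
$$

**LEMMA 4.2.** *For $\theta\in\Omega$ and $1\le k=|\alpha|\le p+1$,*

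$$
E(\partial^\alpha U)^2\le C\lambda^{2k-2}n^{-1},\qquad E(\partial^\alpha V)^2\le C\lambda^{2k+1}n^{-2}.
$$

**PROOF.** Let $|\beta|=l\le p+1$ and $x\in\mathbb R^{m+1}$. The vectors $\partial^\beta Z_j$ are independent with mean zero. We have

$$
E(x\cdot\partial^\beta Z_1)^2\le\int(Q_x^{(l)})^2G_{2\beta}\le C\|x\|_l^2\le C\lambda^{2l}|x|^2,\tag{4.6}
$$

$$
|\partial^\beta Z_1|\le C\lambda^{l+1/2}(1+|Y_1|)^l,\tag{4.7}
$$

$$
|\partial^\beta\mathbf a|=|\partial^\beta\mathbf c|\le C\lambda^{l-1}\qquad(l\ge1).\tag{4.8}
$$

Here (4.6) follows from (2.2) and the boundedness of $G_{2\beta}$, and (4.7) follows from (2.4). For (4.8), take $\psi=Q_x$ in (4.3) to get $|x\cdot\partial^\beta\mathbf a|\le\|Q_x^{(l-1)}\|\|G_\beta'\|\le C\lambda^{l-1}|x|$.

By Leibniz's rule, $\partial^\alpha U$ is a sum of boundedly many terms $\partial^\gamma\mathbf c\cdot\partial^\beta\bar Z$ with $\beta+\gamma=\alpha$. By (4.6), each has mean square at most $Cn^{-1}\|\partial^\gamma\mathbf c\|_{|\beta|}^2$. If $\gamma\ne0$, this norm is at most $C\lambda^{k-1}$ by (4.8). If $\gamma=0$, it is at most $\lambda^{k-1}\|c\|_1\le C\lambda^{k-1}$ by (4.4). This proves the first bound.

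For the mean of $\partial^\alpha V$, note that

$$
EV=n^{-1}\{EK(\theta\cdot Y)-|\mathbf a|^2\},\qquad K=\sum_{i=0}^mq_i^2 .
$$

By (2.4), Leibniz's rule and Cauchy–Schwarz, $|K^{(k-1)}|\le C\lambda^k$ on $S$. Apply (4.3) to the first term, and (4.8) and $|\mathbf a|\le C$ to the second. This gives $|E\partial^\alpha V|\le C\lambda^k/n$.

For the variance, it suffices to treat one term $\partial^\beta\bar Z\cdot\partial^\gamma\bar Z$ with $\beta+\gamma=\alpha$. Writing $A_j=\partial^\beta Z_j$ and $B_j=\partial^\gamma Z_j$, this term equals

$$
n^{-2}\sum_jA_j\cdot B_j+n^{-2}\sum_{j<j'}(A_j\cdot B_{j'}+A_{j'}\cdot B_j).
$$

All the summands are uncorrelated, so its variance is at most

$$
n^{-3}E(A_1\cdot B_1)^2+2n^{-2}E(A_1\cdot B_2)^2 .
$$

The first expectation is at most $C\lambda^{2k+2}$ by (4.7). For the second, condition on $Y_2$ and use (4.6), then (4.7):

$$
E(A_1\cdot B_2)^2\le C\lambda^{2|\beta|}E|B_2|^2\le C\lambda^{2k+1}.
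$$

Since $\lambda\le n$, the second bound follows. □

We can now locate the maximum. Let $F$, $F_m$ and $\hat F$ be $L$, $L_m$ and $\hat L_m$ composed with $\theta(s)$. On $|s|\le\frac12$, an $s$-derivative of order $k\ge1$ is a linear combination of $\theta$-derivatives of orders $1,\dots,k$, with bounded nonrandom coefficients. So (4.5) shows that $F$ is twice continuously differentiable and that $\nabla^2F_m\to\nabla^2F$ uniformly. Since $\nabla F(0)=0$, it also gives

$$
|\nabla F_m(0)|\le C\lambda^{1-2r}.\tag{4.9}
$$

Likewise, Lemma 4.2 and $\lambda^3=O(n)$ give

$$
E|\partial_s^\alpha(\hat F-F_m)(s)|\le C\lambda^{|\alpha|-1}n^{-1/2},\qquad 1\le|\alpha|\le p+1,\quad |s|\le\tfrac12.\tag{4.10}
$$

By (4.2), (4.9) and (4.10), $\nabla\hat F(0)=O_p(n^{-1/2})$.

Let $\Gamma=[-1/(2\lambda),1/(2\lambda)]^{p-1}$, which lies in $|s|\le\frac12$ for large $n$. On an interval of length $1/\lambda$, a continuously differentiable function satisfies $\sup|f|\le\lambda\int|f|+\int|f'|$. Using this in each coordinate gives Sobolev's inequality in the form

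$$
\sup_\Gamma|f|\le\sum_{\varepsilon\in\{0,1\}^{p-1}}\frac{\lambda^{-|\varepsilon|}}{\operatorname{vol}\Gamma}\int_\Gamma|\partial_s^\varepsilon f| .
$$

Take for $f$ any second partial derivative of $\hat F-F_m$. By (4.10), $E\sup_\Gamma|f|\le C\lambda n^{-1/2}\to0$. Since $\Gamma$ shrinks to the origin,

$$
\sup_{s\in\Gamma}|\nabla^2\hat F(s)+H|\to0\quad\text{in probability}.\tag{4.11}
$$

Let $2\delta$ be the least eigenvalue of $H$. With probability tending to one, all eigenvalues of $\nabla^2\hat F$ are at most $-\delta$ throughout $\Gamma$. Then $\hat F$ has a unique maximizer $\hat s$ on $\Gamma$, and

$$
0\le\hat F(\hat s)-\hat F(0)\le|\nabla\hat F(0)|\,|\hat s|-\tfrac12\delta|\hat s|^2 .
$$

Hence $\hat s=O_p(n^{-1/2})=o_p(1/\lambda)$. So with probability tending to one, $\hat s$ is interior to $\Gamma$, and $\hat\theta_1=\theta(\hat s)$ is a local maximum of $\hat L_m$ on $\Omega$. On the exceptional event, let $\hat\theta_1$ be a global maximum. Since $\theta(s)-\theta_1=s+O(|s|^2)$, part (i) is proved.

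For part (ii), the equation $\nabla\hat F(\hat s)=0$ and (4.11) give

$$
\hat s=H^{-1}\nabla\hat F(0)+o_p(n^{-1/2}).
$$

Now $\nabla\hat F(0)=\nabla F_m(0)+2\nabla_sU+\nabla_sV$, with everything evaluated at $s=0$. The first term is $O(\lambda^{1-2r})$ by (4.9), and the last is $O_p(\lambda^{3/2}/n)$ by Lemma 4.2. Under the assumptions of part (ii), both are $o_p(n^{-1/2})$. The middle term equals $n^{-1}\sum_j\{W_m(Y_j)-EW_m(Y)\}$, where

$$
W_m(y)=2y^\perp\sum_{i=0}^mc_i\,q_i'(\theta_1\cdot y)+2\sum_{i=0}^m(\nabla_sc_i)\,q_i(\theta_1\cdot y).
$$

The $c_i$ are the coefficients of $\rho$ in $L^2(w\,du)$, and by (4.3) the $\nabla_sc_i$ are those of $-G'/w$. Since $w$ is bounded away from zero on $S$, the two expansions converge in $L^2(S)$. By (2.2) and $\|c\|_1<\infty$, the series $\sum c_iq_i'$ also converges in $L^2(S)$, necessarily to $\rho'$.

The $G_\alpha$ are bounded and vanish off $S$, so it follows that $W_m(Y)\to W(Y)$ in mean square, with $W$ as in (2.1). Therefore

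$$
n^{1/2}(\hat\theta_1-\theta_1)=H^{-1}n^{-1/2}\sum_{j=1}^n\{W(Y_j)-EW(Y)\}+o_p(1),
$$

and (3.2) follows from the central limit theorem. □
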